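# Steepest Coordinate Descent Can Be Twice as Slow as Uniform Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

At every point, steepest coordinate descent (SCD) makes at least as much progress as coordinate descent with uniform sampling (UCD). We ask whether this ordering carries over to the rates at which the two methods actually converge, and show that it does not. We construct strongly convex quadratics on which SCD with exact line search needs $2-\varepsilon$ times as many iterations as UCD, from an open set of starting points. The same happens to approximate steepest coordinate descent (ASCD) whenever its oracle is accurate enough. The factor $2$ is best possible. With relaxation parameter $\omega$ it becomes $2/(2-\omega)$, which is unbounded. The examples also show that the standard rate bound for SCD is tight along entire runs.

## 1. Introduction

Coordinate descent (CD) changes one variable per iteration, and its speed depends on how that variable is chosen. The two basic choices are a uniformly random coordinate (UCD; Leventhal & Lewis, 2010; Nesterov, 2012) and the coordinate whose partial derivative is largest in absolute value (SCD, or the Gauss-Southwell rule). The second choice costs more per iteration and is expected to need fewer iterations.

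The theoretical support for this expectation is a comparison of single steps. From it, Nutini et al. (2015) derive the contraction factor $1-\mu_1/L$ for SCD, against $1-\mu/(nL)$ for UCD. Here $n$ is the dimension, $L$ is the coordinate-wise smoothness constant, and $\mu$ and $\mu_1\ge\mu/n$ are the strong convexity parameters in the $2$-norm and the $1$-norm. Related bounds are known for relaxation methods (Griebel & Oswald, 2012; Frommer & Szyld, 2022), Kaczmarz methods (Nutini et al., 2016; Haddock & Ma, 2019) and matching pursuit (Moucer et al., 2024). Stich, Raj and Jaggi (2017) designed ASCD so that its one step progress always lies between those of UCD and SCD. They also found a quadratic on which the one step advantage of SCD stays below $4$ during a whole run.

Two methods that leave the same point do not visit the same points afterwards, so these results do not order the actual rates. Indeed, the bound for UCD is known to be loose: its contraction factor can be improved to $1-2\mu/(n(L+\mu))$ (Nesterov, 2012; Lu & Xiao, 2015). For cyclic CD, actual rates have been compared with UCD in both directions (Sun & Ye, 2016; Gürbüzbalaban et al., 2017). For SCD with exact line search we know of no matching improvement of the bound, no proof that none exists, and no example in which the rule of maximal progress has a worse rate than UCD.

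In this paper we settle the comparison on quadratics. We construct runs of SCD on which the gradient stays almost constant across the coordinates forever. On these runs, about one step in four moves a coordinate away from its optimal value.

**Structure of the Paper and Contributions.** In Sec. 2 we state that (i) SCD can be slower than UCD by any factor below $2$, and by no more, and that (ii) the bound of Nutini et al. is tight in every step of an infinite run. Sec. 3 contains the construction, which covers (iii) all relaxation parameters. In Sec. 4 we show that (iv) a better oracle can almost double the number of iterations of ASCD. In Sec. 5 we determine (v) the range of the true speed-up of SCD on problems with one small eigenvalue.

**Notation.** We consider $f(x)=\frac12\langle Qx,x\rangle$ on $\mathbb R^n$, $n\ge2$, where $Q$ is positive definite with unit diagonal. Thus $L=1$, the Gauss-Southwell rule is the rule of maximal progress, and uniform sampling is Lipschitz sampling. Let $\mu$ be the smallest eigenvalue of $Q$ and $\mu_1:=\min_{x\ne0}\langle Qx,x\rangle/\|x\|_1^2$. We write $[x]_i$ for the entries of $x$, $e_i$ for the unit vectors and $\mathbf 1$ for the all-ones vector.

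## 2. Steepest and Uniform Coordinate Descent

Fix $\omega\in(0,2)$ and put $\theta:=1-\omega/2$. All methods use the update

$$x_{t+1}=x_t-\omega\,\nabla_{i_t}f(x_t)\,e_{i_t},$$

which satisfies

$$f(x_t)-f(x_{t+1})=\omega\theta\,|\nabla_{i_t}f(x_t)|^2. \tag{1}$$

Exact line search is the case $\omega=1$, $\theta=\frac12$. Our statements on SCD hold for every way of breaking ties. The *rate* of a method started at $x_0$ is

$$r:=\liminf_{t\to\infty}\,-\tfrac1t\log\mathbb E f(x_t).$$

### 2.1. Convergence analysis

By (1), the expected one step progress of the two methods is

$$\tau_{\rm UCD}(x)=\tfrac{\omega\theta}{n}\|\nabla f(x)\|_2^2\ \le\ \omega\theta\|\nabla f(x)\|_\infty^2=\tau_{\rm SCD}(x).$$

The inequalities $\mu_1\|x\|_1^2\le 2f(x)\le\|\nabla f(x)\|_\infty\|x\|_1$ give

$$\|\nabla f(x)\|_\infty\ge\mu_1\|x\|_1,\qquad \tau_{\rm SCD}(x)\ge2\omega\theta\mu_1f(x). \tag{2}$$

For $\omega=1$ the second inequality is the bound of Nutini et al. Two standard estimates limit how far SCD can fall behind.

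**Lemma 2.1.** *Suppose $x_0$ is not orthogonal to the eigenspace of $\mu$. Then $r_{\rm UCD}\le-2\log(1-\omega\mu/n)$. Every rule whose expected one step progress is always at least $\tau_{\rm UCD}$ has rate*

$$r\ge\tfrac12\,r_{\rm UCD}\quad\text{if }\omega=1,\qquad r\ge\theta\left(1-\tfrac{\omega\mu}{n}\right)r_{\rm UCD}\quad\text{in general.}$$

*Proof.* For UCD we have $\mathbb Ex_t=(I-\frac\omega nQ)^tx_0$ (cf. Gower & Richtárik, 2015), and $\mathbb Ef(x_t)\ge f(\mathbb Ex_t)$ gives the first claim. Since $\|\nabla f\|_2^2\ge2\mu f$, the other rule has $r\ge-\log(1-2\omega\theta\mu/n)$. This settles $\omega=1$. For general $\omega$ use $y\le-\log(1-y)\le y/(1-y)$. ∎

**Ill-Conditioned Objectives.** Call $Q_0$ a *limit matrix* if it is symmetric and positive semidefinite, has unit diagonal, and has a one-dimensional kernel. Let the unit vector $v$ span the kernel. From now on

$$Q=(1-\mu)Q_0+\mu I, \tag{3}$$

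with $Q_0$ fixed and $\mu>0$ small. Define

$$\alpha(x):=\langle v,x\rangle,\qquad f_\perp(x):=f(x)-\tfrac\mu2\alpha(x)^2,\qquad V_K:=\{x\ne0: f_\perp(x)\le K\mu^2\alpha(x)^2\}.$$

Constants in $O(\mu)$ may depend on $Q_0$, $\omega$ and $K$.

**Lemma 2.2.** *If $\alpha(x_0)\neq0$, then $r_{\rm UCD}=(1+O(\mu))\,2\omega\mu/n$. If $x_0\in V_K$, then for all $t\ge 0$ the iterates of UCD satisfy*

$$\mathbb Ef(x_t)\le(1+O(\mu))\left(1-(1-O(\mu))\tfrac{2\omega\mu}{n}\right)^tf(x_0).$$

This is a variant of the bound of Nesterov (2012) and Lu & Xiao (2015), and it follows from their potential function. We include the proof in Appendix A.

### 2.2. Lower bounds

Our main result says that the factor $\frac12$ in Lemma 2.1 is the truth.

**Theorem 2.3.** *Let $\omega=1$ and $\varepsilon\in(0,1)$. There is a limit matrix, of dimension $n$ polynomial in $1/\varepsilon$, such that the following holds for all small $\mu$. We have $\mu_1=\mu/n$, and there is a nonempty open cone $U\subset\mathbb R^n$ such that for all $x_0\in U$ and $t\ge0$,*

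$$\text{SCD:}\qquad f(x_t)\ \ge\ \left(1-(1+\varepsilon)\tfrac\mu n\right)^tf(x_0), \tag{4}$$

$$\text{UCD:}\qquad \mathbb Ef(x_t)\ \le\ (1+\varepsilon)\left(1-(2-\varepsilon)\tfrac\mu n\right)^tf(x_0). \tag{5}$$

*Moreover, all iterates of SCD satisfy $\|\nabla f(x_t)\|_\infty^2\le\frac{1+\varepsilon}{n}\|\nabla f(x_t)\|_2^2$.*

So SCD needs $2-O(\varepsilon)$ times as many iterations as UCD to halve the objective, and also to reach any higher accuracy. By (4), no bound of the form $C(1-c\mu_1/L)^t$ with a universal $c>1$ holds for SCD, even if $C$ may depend on $f$ and $x_0$. The last statement replaces the constant $4$ in Theorem 2.2 of Stich et al. (about $3$ in their appendix) by $1+\varepsilon$.

We derive Theorem 2.3 from a statement with a free parameter $s$, which will be the average sign of the selected partial derivatives.

**Theorem 2.4.** *Let $\omega\in(0,2)$ and let $s\in(\theta,1]$ be rational. There is a limit matrix with kernel $\mathbb R\mathbf 1$ such that, for every $\varepsilon\in(0,1)$ and all small $\mu$, the following holds for all $x_0$ in a nonempty open cone and all $t\ge0$.*

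*(a) For SCD, the relative progress $1-f(x_{t+1})/f(x_t)$ lies between $1-\varepsilon$ and $1+\varepsilon$ times $\frac{s^2}{\theta}\cdot\frac{2\omega\mu}{n}$.*

*(b) For SCD, $\|\nabla f(x_t)\|_\infty^2\le\frac{1+\varepsilon}{n}\cdot\frac{s^2}{\theta^2}\|\nabla f(x_t)\|_2^2$.*

*(c) For UCD, $\mathbb Ef(x_t)\le(1+\varepsilon)\big(1-(1-\varepsilon)\frac{2\omega\mu}{n}\big)^tf(x_0)$, and $r_{\rm UCD}=(1+O(\mu))\frac{2\omega\mu}n$.*

The ratio $r_{\rm SCD}/r_{\rm UCD}$ is therefore close to $s^2/\theta$, and it can approach every number in $[\theta,1/\theta]$. Since $\theta\to0$ as $\omega\to2$, over-relaxed SCD can be slower than over-relaxed UCD by an arbitrary factor.

*Proof of Theorem 2.3.* Let $k$ be the smallest multiple of $4$ with $k\ge20/\varepsilon$, and put $s=\frac12+\frac2k$. Then $4s^2\le1+\varepsilon/2$. Apply Theorem 2.4 with $\varepsilon/4$. Testing with $x=\mathbf 1$ shows $\mu_1=\mu/n$. The dimension is $O(k^{39})$ by Theorem 3.2 below. ∎

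### 2.3. Monotone runs

In the example of Stich et al., every coordinate decreases monotonically to its optimal value. No run of this kind can be slower than UCD.

**Lemma 2.5.** *Let $x_0$ be as in Lemma 2.1. If each coordinate of the SCD iterates is eventually monotone, then $r_{\rm SCD}\ge r_{\rm UCD}$.*

*Proof.* Since $x_t\to0$, each late step decreases $|[x_t]_{i_t}|$ by the full step length. By (2),

$$\|x_{t+1}\|_1=\|x_t\|_1-\omega\|\nabla f(x_t)\|_\infty\le(1-\omega\mu/n)\|x_t\|_1.$$

Hence $r_{\rm SCD}\ge-2\log(1-\omega\mu/n)\ge r_{\rm UCD}$. ∎

## 3. Construction

By Lemma 2.5, a slow run has to keep undoing its own steps. We take one idea from Stich et al.: SCD sweeps through the coordinates, and the gradient reproduces itself up to a shift. We interleave many such sweeps, some of which work against the others.

### 3.1. Greedy waves

Arrange the coordinates on $R$ cycles of length $N$. Thus $n=RN$ and the index set is $[R]\times\mathbb Z_N$. For a coordinate $p=(a,z)$ write $p+\rho:=(a,z+\rho)$, and let $S$ be the shift $Se_p=e_{p+1}$.

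Let $A$ be a set of coordinates, called *pointers*, with $k$ of them on each cycle. Let $\sigma\in\{0,\pm1\}^n$ have support $A$ and sum $ks$ on each cycle. For $J\subseteq A$, let $\sigma_J$ agree with $\sigma$ on $J$ and vanish elsewhere.

**Definition 3.1 (greedy wave).** Given $Q_0$ and $g\in\mathbb R^n$, put $g_J:=g-\omega Q_0\sigma_J$. The pair $(Q_0,g)$ is a *greedy wave with bias $s$* if:

- **(W1)** $Q_0$ is a limit matrix with kernel $\mathbb R\mathbf 1$, and it commutes with $S$.
- **(W2)** The principal submatrix of $Q_0$ on $A$ is the identity, and $g=\sigma$ on $A$.
- **(W3)** $g_A=Sg$.
- **(W4)** For each $J\subsetneq A$, all entries of $g_J$ outside $A\setminus J$ have absolute value less than $1$.

By (W2), updating the pointers in $J$ turns the gradient $g$ into $g_J$, and the remaining pointers keep their values $\pm1$. By (W4), SCD must choose one of these next. Once all pointers are updated, the gradient has moved by one position.

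**Lemma 3.1.** *In a greedy wave, the entries of each $g_J$ have mean $m:=\theta/s$.*

*Proof.* Let $\psi(x):=\langle g,x\rangle+\frac12\langle Q_0x,x\rangle$ and $y_j:=-\omega\sum_{z=0}^{j-1}S^z\sigma$. By (W3), $\nabla\psi(y_j)=S^jg$. By (W2), $\psi(y_{j+1})-\psi(y_j)=-\omega\theta Rk$. Thus $\psi(y_N)=-\omega\theta nk$. On the other hand $y_N=-\omega ks\mathbf 1$, so $\psi(y_N)=-\omega ks\langle g,\mathbf 1\rangle$. Hence $g$ has mean $m$. The columns of $Q_0$ sum to zero, so $g_J$ has the same mean. ∎

For $s$ close to $\theta$, the vectors $g_J$ have maximum norm $1$ and mean close to $1$. They are thus almost constant, and SCD makes almost the least progress that (2) allows. The difficulty is to find such a wave with a symmetric, positive semidefinite matrix.

**Theorem 3.2.** *Let $s\in(\theta,1]$, and let $k$ and $k(1+s)/2$ be positive integers. There is a greedy wave with bias $s$ and $k$ pointers per cycle. For $\omega=1$ and $s=\frac12+\frac2k$, its dimension is $O(k^{39})$.*

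The proof is in Appendix B. We describe the idea for $\omega=1$. With the matrix $I-\frac12(S+S^{-1})$, the gradient pattern $(\dots,\frac12,0,1,\frac12,\dots)$ advances by one position when its entry $1$ is updated. Its negative does the same. A pointer of sign $\sigma_i$ therefore needs the background value $\sigma_i/2$, whereas we want the value $m\approx1$ almost everywhere. So each pointer must carry along a local correction of size $d_i=\sigma_i/2-m$.

We let the steps of the other pointers transport this correction. Symmetry of $Q_0$ leads to the requirement that $d$ be the image of $\sigma$ under an antisymmetric matrix. This is possible because $m=\theta/s$ says exactly that $\sum_i\sigma_id_i=0$. Completing a square makes the coupling almost positive semidefinite. Placing the pointers on a set with distinct triple sums keeps its side effects small.

### 3.2. Stability

We now pass from $Q_0$ to the matrix (3). A run *follows the wave* if it consists of rounds $z=0,1,2,\dots$, where round $z$ updates each coordinate of $A+z$ once, in any order. It is in *state* $(z,J)$, $J\subsetneq A$, if in round $z$ exactly the coordinates $J+z$ have been updated so far. We group the rounds into *periods* of $N$ rounds. Each period updates every coordinate.

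**Lemma 3.3.** *For every $\varepsilon'>0$ there is an open cone $\mathcal C\ni g$ such that the following holds for all small $\mu$. If $\nabla f(x_0)\in\mathcal C$ and the run follows the wave up to time $t$, when it is in state $(z,J)$, then*

$$\|\nabla f(x_t)/\beta_t-S^zg_J\|_\infty\le\varepsilon'. \tag{6}$$

*The scalar $\beta_t\ne0$ is constant in each period and changes by a factor in $[\frac12,2]$ from one period to the next.*

*Proof.* The principal submatrix of $Q$ on $A+z$ is the identity, so the updates within a round commute. Hence the gradient in state $(z,J)$ is a linear function of the gradient at the start of the period, independent of the order of the updates. These finitely many linear maps depend polynomially on $\mu$, and for $\mu=0$ they send $g$ to $S^zg_J$. Let $T_\mu$ be the map of a full period. Then $T_0g=g$.

On $\mathbf 1^\perp$ use the norm $\|h\|_*^2:=\langle Q_0^+h,h\rangle$, where $Q_0^+$ is the pseudoinverse. An update $h\mapsto h-\omega[h]_iQ_0e_i$ preserves $\mathbf 1^\perp$ and lowers $\|h\|_*^2$ by $2\omega\theta[h]_i^2$. If a full period does not lower the norm, then all its steps vanish, and so $h=0$. By compactness there is $q<1$ with $\|T_0h\|_*\le q\|h\|_*$ on $\mathbf 1^\perp$. For $\kappa\in(0,1)$ define

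$$\mathcal C:=\{\beta(g+h):\ \beta\ne0,\ h\perp\mathbf 1,\ \|h\|_*<\kappa\}.$$

This cone is open because $g\notin\mathbf 1^\perp$. For $\|h\|_*<\kappa$,

$$T_\mu(g+h)=g+T_0h+O(\mu)=(1+O(\mu))(g+h'),$$

with $h'\perp\mathbf 1$ and $\|h'\|_*\le q\kappa+O(\mu)$. So $T_\mu\mathcal C\subseteq\mathcal C$ for small $\mu$. Let $\beta_t$ be the coefficient $\beta$ at the start of the current period. Then (6) follows by continuity, if we first take $\kappa$ small and then $\mu$. ∎

*Proof of Theorem 2.4.* Take a greedy wave with bias $s$. By (W4) there is $\chi\in(0,1)$ such that, for all $J\subsetneq A$, the entries of $g_J$ outside $A\setminus J$ have absolute value at most $1-\chi$. Apply Lemma 3.3 with $\varepsilon'<\frac12\min\{\chi,m\}$, and let $x_0\in Q^{-1}\mathcal C$.

By (6), the largest entries of the gradient lie in $(A\setminus J)+z$. By induction, SCD follows the wave forever. Let $y:=\nabla f(x_t)/\beta_t$, and let $\bar y$ be the mean of its entries. By (6) and Lemma 3.1,

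$$\big|\|y\|_\infty-1\big|\le\varepsilon',\qquad|\bar y-m|\le\varepsilon'.$$

Since $Q\mathbf 1=\mu\mathbf 1$, and $Q^{-1}$ is bounded on $\mathbf 1^\perp$ uniformly in $\mu$,

$$\mu^2\alpha(x_t)^2=\beta_t^2n\bar y^2,\qquad f_\perp(x_t)=O(\beta_t^2). \tag{7}$$

Hence $f(x_t)=(1+O(\mu))\beta_t^2n\bar y^2/(2\mu)$. By (1), the relative progress is

$$(1+O(\mu))\,\frac{2\omega\theta\mu}{n}\cdot\frac{\|y\|_\infty^2}{\bar y^2}.$$

Since $\theta/m^2=s^2/\theta$, this gives (a) for small $\varepsilon'$ and $\mu$. Part (b) follows from $\|y\|_2^2\ge n\bar y^2$. Finally, (7) shows that $x_0\in V_K$ for some $K$ independent of $\mu$, so Lemma 2.2 gives (c). ∎

## 4. Extension to Approximate Selection

We recall ASCD with exact line search (Stich et al., 2017, Algorithm 1). For each coordinate $j$ it keeps an interval that contains $\nabla_jf(x_t)$. A step of length $|\gamma_t|$ on coordinate $i$ resets the $i$-th interval to $\{0\}$. It increases the radius of the $j$-th interval, $j\ne i$, by $|\gamma_t|\delta_{ij}$, where $\delta_{ij}$ is the error of the gradient oracle.

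Let $\ell_j$ and $u_j$ be the smallest and largest absolute value in the $j$-th interval. Call a nonempty set $\mathcal I$ *safe* if

$$u_j^2<\operatorname{av}(\mathcal I):=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\ell_i^2\qquad\text{for all }j\notin\mathcal I.$$

ASCD samples from a safe set $\mathcal I_t$ of minimum size. With uniform sampling from $\mathcal I_t$, its one step progress is at least $\tau_{\rm UCD}$ (their Theorem 3.2). So Lemma 2.1 applies to it, and that lemma is again sharp.

**Theorem 4.1.** *In Theorem 2.3, the cone $U$ and a number $\delta_0>0$ can be chosen so that ASCD also satisfies (4), with probability one, whenever it is initialized with the true gradient and all $\delta_{ij}\le\delta_0$.*

*Proof.* The proof of (4) applies to every run that follows the wave, because by (6) the selected entry of $\nabla f(x_t)/\beta_t$ has absolute value within $\varepsilon'$ of $1$. So suppose that ASCD has followed the wave up to time $t$ and is in state $(z,J)$. We must show that $\mathcal I_t\subseteq A':=(A\setminus J)+z$.

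Every interval had radius zero at some time in the current or the previous period. Since then at most $2N|A|$ steps have been made, each of length at most $4|\beta_t|$. Hence $\ell_j/|\beta_t|$ and $u_j/|\beta_t|$ are within $\varepsilon'+16N|A|\delta_0$ of $|[S^zg_J]_j|$.

Normalize $|\beta_t|=1$, and first suppose that this error is zero. The bounds then equal $1$ on $A'$ and are at most $1-\chi$ elsewhere. So $A'$ is safe, and $|\mathcal I_t|\le|A'|$. A set $\mathcal I\not\subseteq A'$ with $|\mathcal I|\le|A'|$ misses some $j\in A'$. It is not safe, because $\operatorname{av}(\mathcal I)\le1-\chi/n<u_j^2$. These finitely many strict inequalities persist for small $\varepsilon'$ and $\delta_0$. ∎

With infinite initial radii and infinite oracle errors, all $\ell_j$ vanish and ASCD is UCD. On our examples, accurate gradient information therefore almost doubles the number of iterations of ASCD.

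**Kaczmarz methods.** The matrix $Q^{1/2}$ has rows of unit length. The vectors $w_t=Q^{1/2}x_t$ are the Kaczmarz iterates for the system $Q^{1/2}w=0$, and $\|w_t\|_2^2=2f(x_t)$. So Theorem 2.3 also shows that the maximal residual rule can be slower than the randomized method of Strohmer & Vershynin (2009), by any factor below $2$.

## 5. Analysis of the Speed-up Ratio

The one step bounds predict that SCD is faster than UCD by the factor $\lambda:=n\mu_1/\mu\in[1,n]$. For problems with one small eigenvalue we can say exactly how reliable this prediction is.

**Theorem 5.1.** *Let $Q_0$ be any limit matrix. There is $c_0>0$ such that, for all small $\mu$ and all $x_0\ne0$ with $\|x_0-\alpha(x_0)v\|_2\le c_0|\alpha(x_0)|$,*

$$(1-O(\mu))\,\theta\lambda\ \le\ \frac{r_{\rm SCD}}{r_{\rm UCD}}\ \le\ (1+O(\mu))\,\frac\lambda\theta.$$

*For every integer $\lambda_0\ge1$ there are such problems on which $\lambda$ is arbitrarily close to $\lambda_0$ and the ratio is arbitrarily close to any given number in $[\theta\lambda_0,\lambda_0/\theta]$.*

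For exact line search, the true speed-up thus ranges from $\lambda/2$ to $2\lambda$. The upper bound holds because the iterates have to cover a certain distance in the $1$-norm, while by (1) the squared step lengths have a fixed sum. The proof is in Appendix C.

## 6. Concluding Remarks

On quadratics with exact line search, a rule that beats UCD in every single step is guaranteed half the rate of UCD from generic starting points, and no more. This limit is approached by SCD and by ASCD, on sets of starting points that are open. The improved analysis of UCD by Nesterov and by Lu and Xiao therefore has no counterpart for SCD.

Our examples are worst cases and do not describe typical data. Their dimension is polynomial but very large, and we have not tried to reduce it. The cone $U$ is narrow, and we make no claim about starting points outside it. It remains open whether SCD can be slower than UCD from almost every starting point, and what the smallest dimension is in which a slow run exists.

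# Appendix

## A. On Uniform Coordinate Descent

Let $\gamma$ be the minimum of $1$ and the smallest positive eigenvalue of $Q_0$. On $v^\perp$ the eigenvalues of $Q$ lie in $[\gamma,n]$. Hence

$$2\gamma f_\perp\le\|\nabla f\|_2^2\le\mu^2\alpha^2+2nf_\perp,\qquad \gamma\|x-\alpha v\|_2^2\le2f_\perp\le n\|x-\alpha v\|_2^2. \tag{8}$$

Put $c:=\omega/(2\theta)$, $a:=\omega\theta\gamma/n$ and $\alpha_t:=\alpha(x_t)$. A step on coordinate $i$ with $y=\nabla_if(x_t)$ gives $\alpha_{t+1}=\alpha_t-\omega y[v]_i$. By (1),

$$f_\perp(x_{t+1})\le f_\perp(x_t)-\omega\theta y^2+\omega\mu|\alpha_t||y|\le f_\perp(x_t)-\tfrac{\omega\theta}2y^2+c\mu^2\alpha_t^2.$$

For both UCD and SCD we have $\mathbb E[y^2\mid x_t]\ge\|\nabla f(x_t)\|_2^2/n$. So both methods satisfy

$$\mathbb E[f_\perp(x_{t+1})\mid x_t]\le(1-a)f_\perp(x_t)+c\mu^2\alpha_t^2. \tag{9}$$

The sets $V_K$ grow with $K$, so we may assume $K\ge2c/a$.

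**Proof of Lemma 2.2.** Let $\Phi(x):=\|x\|_2^2+2cf(x)$. In one step of UCD the terms containing $\|\nabla f\|_2^2$ cancel, and

$$\mathbb E[\Phi(x_{t+1})\mid x_t]=\Phi(x_t)-\tfrac{4\omega}nf(x_t)\le q\,\Phi(x_t),\qquad q:=1-\frac{2\omega\mu}{n(1+c\mu)}.$$

Thus $r_{\rm UCD}\ge-\log q$. Together with Lemma 2.1 this proves the first claim.

We also get $\mathbb E\alpha_t^2\le q^t\Phi(x_0)$. Let $x_0\in V_K$, and let $\mu$ be so small that $q\ge1-a/2$. Then $(1-a)K+c\le qK$. By (9) and induction, $\mathbb Ef_\perp(x_t)\le K\mu^2q^t\Phi(x_0)$. Therefore

$$\mathbb Ef(x_t)\le\left(\tfrac\mu2+K\mu^2\right)q^t\,\Phi(x_0).$$

Finally, $\Phi(x_0)=(1+O(\mu))\alpha_0^2$ by (8), and $\frac\mu2\alpha_0^2\le f(x_0)$. ∎

## B. Existence of Greedy Waves

We prove Theorem 3.2. The matrix will be $Q_0=B+C+\nu D$. The term $B$ moves the pointers, $C$ transports their corrections, and $\nu D$ makes SCD finish one round before it starts the next. In this section all constants in $O(\cdot)$ are absolute.

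### B.1. Parameters

Let $m:=\theta/s\in[\theta,1)$ and

$$\eta:=\min\{1-m,\ 1-|1-\omega|\},\qquad\zeta:=\frac{\eta s}{20k},\qquad R:=\left\lceil c_1\Big(\frac{k}{\omega\zeta}\Big)^2\right\rceil,$$

where $c_1$ is a large absolute constant. Put $H:=R+R^2$ and $M:=Rk$.

Bose & Chowla (1962) proved that, for every prime $q$, there are $q$ residues modulo $q^3-1$ whose sums of three, unordered and with repetition allowed, are all distinct. Taking a prime between $M$ and $2M$, we obtain $N_0<8M^3$ and $b_1,\dots,b_M\in\mathbb Z_{N_0}$ such that

$$b_i+b_j+b_l\ \text{ determines the multiset }\{i,j,l\}. \tag{10}$$

The same then holds for sums of two terms, and the $b_i$ are distinct.

Let $N:=5HN_0$. Assign $k$ of the indices $i\in[M]$ to each of the $R$ cycles, and write $i\sim j$ if $i$ and $j$ share a cycle. The pointer $p_i$ is the coordinate at position $z_i:=5Hb_i$ on the cycle of $i$. On each cycle give $k(1+s)/2$ pointers the sign $\sigma_i=1$, and the others the sign $\sigma_i=-1$. We write $g(p)$ for $[g]_p$ and $B(p,p')$ for matrix entries.

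The dimension is $n=RN=O(R^6k^3)$. For $\omega=1$ and $s=\frac12+\frac2k$ we have $\eta=4/(k+4)$, so $R=O(k^6)$ and $n=O(k^{39})$.

### B.2. The base matrix

Let $P(p,p'):=\frac5{2n}$ if the positions of $p$ and $p'$ differ by $\pm2$ modulo $5$, whatever their cycles, and $P(p,p'):=0$ otherwise. The matrix $P$ is symmetric and stochastic, and it commutes with $S$. Its eigenvalues on $\mathbf 1^\perp$ are $0$ and $\cos(4\pi j/5)$ for $j=1,\dots,4$. All of these are below $\frac12$. Define

$$B:=I-\tfrac{1-\zeta}2(S+S^{-1})-\zeta P.$$

Then $B$ has unit diagonal, $B\mathbf 1=0$, and $B\succeq\frac\zeta2I$ on $\mathbf 1^\perp$. All $z_i$ are multiples of $5$, so

$$B(p_i,p_l)=\mathbb 1_{i=l},\qquad B(p_i\pm1,p_l)=-\tfrac{1-\zeta}2\,\mathbb 1_{i=l}. \tag{11}$$

On each cycle, the vector $\zeta\big(\frac12(S+S^{-1})-P\big)\sigma$ has sum zero and $1$-norm at most $2\zeta k$. So it equals $(I-S)u$ for a vector $u$ that varies by at most $\zeta k$ on each cycle. Fix the additive constant on each cycle by requiring $\sum_i\sigma_iu(p_i)=0$, where the sum runs over the pointers of that cycle. For $p$ on that cycle, $ks\,u(p)=\sum_i\sigma_i(u(p)-u(p_i))$. Hence $\|\omega u\|_\infty\le2\zeta k/s=\eta/10$.

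Define

$$g^B:=m\mathbf 1+\tfrac\omega2(\sigma-S^{-1}\sigma)+\omega u,\qquad d_i:=\sigma_i-g^B(p_i)=\theta\sigma_i-m-\omega u(p_i).$$

Then

$$(I-S)g^B=\omega B\sigma,\qquad|d_i|\le3,\qquad\sum_{i\sim j}\sigma_id_i=\theta k-mks=0\quad\text{for every }j. \tag{12}$$

### B.3. The coupling

**Profiles.** For a sequence $w$ on $\mathbb Z$ write $\Delta w(\rho):=w(\rho)-w(\rho-1)$. Let $\varphi$ equal $1$ on $\{0,\dots,R-1\}$, equal $-1/R$ on $\{R,\dots,H-1\}$, and vanish elsewhere. Let

$$\phi(\rho):=\frac1{R+1}\sum_z\varphi(z)\varphi(z+\rho)$$

be its normalized autocorrelation. The sequence $\phi$ is even, vanishes for $|\rho|\ge H$, has sum zero, and has Fourier transform $\hat\phi\ge0$.

We have $\|\varphi\|_2^2=R+1$, $\|\varphi\|_1=2R$ and $\|\Delta\varphi\|_1=2+2/R$. At most $R$ terms in the sum defining $\phi(\rho)$ are negative, and each of them equals $-1/R$. Therefore

$$\phi(0)=1,\qquad-\tfrac1R\le\phi\le1,\qquad\|\Delta\phi\|_\infty\le\tfrac2R,\qquad\|\Delta\phi\|_1\le4,\qquad\|\phi\|_1\le4R.$$

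Define

$$\bar w_1(\rho):=\frac{\phi(\rho)+\phi(\rho+1)}2,\qquad\bar w_2(\rho):=\sqrt R\,\big(\phi(\rho)-\phi(\rho+1)\big),\qquad\bar w_3(\rho):=\frac1{\sqrt R}\sum_{z\le\rho}\phi(z).$$

Under the reflection $\rho\mapsto-1-\rho$, the sequence $\bar w_1$ is invariant, while $\bar w_2$ and $\bar w_3$ change sign. In particular $\bar w_3(0)=1/(2\sqrt R)$.

Let $(w_1,w_2,w_3)$ equal $(1,0,0)$ for $\rho\in\{-2,-1,0,1\}$, and equal $(\bar w_1,\bar w_2,\bar w_3)$ elsewhere. This changes four values of each sequence by $O(R^{-1/2})$ and keeps the symmetries. All $w_j$ and $\Delta w_j$ vanish for $|\rho|>H$, and

$$\begin{gathered}-\tfrac1R\le w_1\le1,\qquad\|w_2\|_\infty=O(R^{-1/2}),\qquad\|w_3\|_\infty=O(R^{1/2}),\\ \|\Delta w_j\|_\infty=O(R^{-1/2}),\qquad\|\Delta w_j\|_1=O(R^{1/2}).\end{gathered} \tag{13}$$

**The matrix.** Put

$$W_{ij}(\rho):=w_1(\rho)(d_i\sigma_j-\sigma_id_j)+w_2(\rho)\sigma_i\sigma_j+w_3(\rho)d_id_j,$$

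and, summing over ordered pairs $(i,j)$,

$$W:=\frac1{M-k}\sum_{i\not\sim j}\ \sum_{z\in\mathbb Z_N}\ \sum_\rho W_{ij}(\rho)\,e_{p_i+z+\rho}\,e_{p_j+z}^\top,\qquad C:=\frac1\omega(I-S)W.$$

Thus $\omega C$ is given by the same formula as $W$, with $\Delta W_{ij}$ in place of $W_{ij}$. It commutes with $S$. From $W_{ji}(-1-\rho)=-W_{ij}(\rho)$ we get $\Delta W_{ji}(-\rho)=\Delta W_{ij}(\rho)$, so $C$ is symmetric. From $\sum_\rho\Delta W_{ij}(\rho)=0$ we get $C\mathbf 1=0$.

**Lemma B.1.** $C\succeq-\frac\zeta4I$.

*Proof.* Given $x\in\mathbb R^n$, define two functions on $\mathbb Z_N$ by

$$X(z):=\sum_i\sigma_i\,x(p_i+z),\qquad Y(z):=\sum_id_i\,x(p_i+z).$$

Let $X_a,Y_a$ be the same sums over the pointers of cycle $a$, and let $x_a$ be the restriction of $x$ to that cycle. Then

$$\|X_a\|_2^2+\|Y_a\|_2^2\le10k^2\|x_a\|_2^2,\qquad\|X\|_2^2+\|Y\|_2^2\le10k^2R\|x\|_2^2.$$

With $*$ denoting convolution on $\mathbb Z_N$, put

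$$\mathcal F(X,Y):=\langle Y,\Delta w_1*X\rangle-\langle X,\Delta w_1*Y\rangle+\langle X,\Delta w_2*X\rangle+\langle Y,\Delta w_3*Y\rangle.$$

Summing over all pairs $(i,j)$ and subtracting those with $i\sim j$ gives

$$\omega(M-k)\langle Cx,x\rangle=\mathcal F(X,Y)-\sum_a\mathcal F(X_a,Y_a). \tag{14}$$

Let $\bar{\mathcal F}$ be the same form built from the $\bar w_j$. At frequency $\xi$, the Fourier transform of $\Delta\bar w_1$ has modulus $|\sin\xi|\,\hat\phi$. The transforms of $\Delta\bar w_2$ and $\Delta\bar w_3$ are $4\sqrt R\sin^2(\xi/2)\,\hat\phi$ and $\hat\phi/\sqrt R$. By Parseval's identity, this frequency contributes to $\bar{\mathcal F}(X,Y)$ at least a positive multiple of

$$\hat\phi\left(4\sqrt R\sin^2(\xi/2)|\hat X|^2-2|\sin\xi|\,|\hat X||\hat Y|+R^{-1/2}|\hat Y|^2\right).$$

This is nonnegative because $|\sin\xi|\le2|\sin(\xi/2)|$. So $\bar{\mathcal F}\ge0$.

Since $\|\Delta w_j-\Delta\bar w_j\|_1=O(R^{-1/2})$, Young's inequality gives $\mathcal F(X,Y)\ge-O(k^2\sqrt R)\|x\|_2^2$. With (13) it also gives $\sum_a|\mathcal F(X_a,Y_a)|=O(k^2\sqrt R)\|x\|_2^2$. Now $M-k=(R-1)k$, so (14) yields

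$$\langle Cx,x\rangle\ge-O\!\left(\frac{k}{\omega\sqrt R}\right)\|x\|_2^2.$$

The claim follows for large $c_1$. ∎

**Lemma B.2.**

*(i) For $|\rho|\le H$ we have $(W\sigma)(p_i+\rho)=w_1(\rho)d_i+w_2(\rho)\sigma_i$. All other entries of $W\sigma$ are $O(R^{-1/2})$.*

*(ii) For every coordinate $p$ we have $\omega\sum_l|C(p,p_l)|=O(R^{-1/2})$.*

*(iii) $C(p_i+\rho,p_l)=0$ for all $i,l$ and $\rho\in\{-1,0,1\}$. The diagonal of $C$ vanishes.*

*Proof.* The column of $W$ at a pointer is

$$We_{p_l}=\frac1{M-k}\sum_{j\sim l}\ \sum_{i\not\sim l}\ \sum_\rho W_{ij}(\rho)\,e_{p_i+z_l-z_j+\rho}.$$

The same formula with $\Delta W_{ij}$ gives $\omega Ce_{p_l}$. Call $p_i+z_l-z_j$ the *center* of the triple $(i,j,l)$, where $i\not\sim j\sim l$.

Suppose that $(i,j,l)$ and $(i',j',l')$ have the same center. Then $i\sim i'$, and $\{i,l,j'\}=\{i',l',j\}$ by (10). Each side has exactly one index on the cycle of $i$, so $i=i'$. Hence either the triples coincide, or $j=l$ and $j'=l'$. It follows that $p_i$ is the center of exactly the $M-k$ triples $(i,l,l)$, and that every other center belongs to a single triple. The positions of the centers are multiples of $5H$, so each coordinate is within distance $H$ of at most one center on its cycle.

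For $|\rho|\le H$ we therefore have

$$(W\sigma)(p_i+\rho)=\frac1{M-k}\sum_{l\not\sim i}W_{il}(\rho)\sigma_l=w_1(\rho)d_i+w_2(\rho)\sigma_i,$$

because $\sum_{l\not\sim i}d_l\sigma_l=0$ by (12). Any other entry of $W\sigma$ consists of at most one term, of size $O(\sqrt R)/(M-k)$. This proves (i).

The sum in (ii) has at most $M-k$ nonzero terms, each of size $O(R^{-1/2})/(M-k)$ by (13).

For (iii), note that $\Delta W_{il}(\rho)=0$ for $\rho\in\{-1,0,1\}$. In particular $C(p_l,p_l)=0$. Every cycle contains a pointer, so the whole diagonal vanishes by shift invariance. ∎

### B.4. The gradient during a round

Let $g':=g^B+W\sigma$ and $g'_J:=g'-\omega(B+C)\sigma_J$. By (12) and the definition of $C$, we have $(I-S)g'=\omega(B+C)\sigma$, that is, $g'_A=Sg'$. We compute $g'_J(p)$ from (11) and Lemma B.2 in four cases.

1. **$p=p_i$.** We have $g'(p_i)=g^B(p_i)+d_i=\sigma_i$. So $g'_J(p_i)$ equals $\sigma_i$ if $p_i\notin J$, and $(1-\omega)\sigma_i$ if $p_i\in J$.

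2. **$p=p_i+1$.** We have $g'_A(p_i+1)=g'(p_i)=\sigma_i$. Hence
$$\sigma_i\,g'_J(p_i+1)=1-\tfrac{\omega(1-\zeta)}2\,\mathbb 1_{p_i\notin J}.$$

3. **$p=p_i-1$.** We have $g'(p_i-1)=g'_A(p_i)=(1-\omega)\sigma_i$. Hence
$$\sigma_i\,g'_J(p_i-1)=1-\omega+\tfrac{\omega(1-\zeta)}2\,\mathbb 1_{p_i\in J}\in[1-\omega,\theta],$$
and so $|g'_J(p)|\le1-\eta$.

4. **All other $p$.** Here $|g'_J(p)-g'(p)|\le\omega\zeta+O(R^{-1/2})$, and $\omega\zeta\le\eta/10$. If $p=p_i+\rho$ with $2\le|\rho|\le H$, then
$$g'(p)=(1-w_1(\rho))\,m+w_1(\rho)\,\theta\sigma_i+\omega u(p)-w_1(\rho)\,\omega u(p_i)+w_2(\rho)\sigma_i.$$
Since $\theta\le m$ and $-\frac1R\le w_1\le1$, the sum of the first two terms has absolute value at most $m+2/R$. If $p$ is not of this form, then $g'(p)=m+\omega u(p)+O(R^{-1/2})$. In both situations, for large $c_1$,
$$|g'_J(p)|\le m+\tfrac{3\eta}{10}+O(R^{-1/2})\le1-\tfrac\eta2.$$

Thus (W4) holds with one exception. In case 2, the successor of an updated pointer ties with the remaining pointers.

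### B.5. Removing the ties

Let $\Gamma:=\sum_{z\in\mathbb Z_N}(S^z\sigma)(S^z\sigma)^\top$. This matrix is symmetric and commutes with $S$. Its entry $\Gamma(p,p')$ vanishes unless the positions of $p$ and $p'$ agree modulo $5$.

The entry $\Gamma(p_i,p_l)$ is the sum of $\sigma_{i'}\sigma_{l'}$ over all $i'\sim i$ and $l'\sim l$ with $b_i+b_{l'}=b_l+b_{i'}$. By (10) it equals $\sigma_i\sigma_l$ for $i\ne l$, and $k$ for $i=l$. In both cases

$$\sigma_i\sigma_l\,\Gamma(p_i,p_l)\ge1. \tag{15}$$

For a small $\nu>0$ define

$$D:=(I-S)(S^{-2}-S)\Gamma=(S^2+S^{-2}-S-S^{-1})\Gamma,$$

$$Q_0:=B+C+\nu D,\qquad g:=g'+\omega\nu(S^{-2}-S)\Gamma\sigma.$$

The matrix $D$ is symmetric, commutes with $S$, and satisfies $D\mathbf 1=0$. Comparing positions modulo $5$ shows that $D$ has zero diagonal, that $D(p_i,p_l)=0$, that $D(p_i+1,p_l)=-\Gamma(p_i,p_l)$, and that $g=g'$ on $A$.

We can now check Definition 3.1. The matrix $Q_0$ is symmetric, has unit diagonal, commutes with $S$ and annihilates $\mathbf 1$. By Lemma B.1, $Q_0\succeq(\frac\zeta4-\nu\|D\|)I$ on $\mathbf 1^\perp$. This gives (W1) for small $\nu$. Property (W2) follows from (11), Lemma B.2(iii) and case 1. Property (W3) holds because $(I-S)g=\omega Q_0\sigma$.

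For (W4), let $J\subsetneq A$. The values in case 1 are unchanged, and the strict bounds in cases 3 and 4 persist for small $\nu$. In case 2, use $g_J=Sg+\omega Q_0\sigma_{A\setminus J}$ to get

$$\sigma_i\,g_J(p_i+1)=1-\tfrac{\omega(1-\zeta)}2\,\mathbb 1_{p_i\notin J}-\omega\nu\sum_{l:\,p_l\notin J}\sigma_i\sigma_l\,\Gamma(p_i,p_l).$$

The last sum is not empty, so by (15) the right side is less than $1$. It is positive for small $\nu$. This proves Theorem 3.2. ∎

## C. The Speed-up Ratio

**Proof of Theorem 5.1.** By Lemma 2.2, $r_{\rm UCD}=(1+O(\mu))2\omega\mu/n$. By (2), $r_{\rm SCD}\ge2\omega\theta\mu_1$. This gives the lower bound. For the upper bound we show $r_{\rm SCD}\le(1+O(\mu))2\omega\mu_1/\theta$. We use the notation of Appendix A with $K=2c/a$.

*SCD enters $V_K$.* While $x_t\notin V_K$, inequalities (8) and (9) give

$$f_\perp(x_{t+1})\le(1-\tfrac a2)f_\perp(x_t),\qquad|\alpha_{t+1}-\alpha_t|=O\big(f_\perp(x_t)^{1/2}\big).$$

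So the total change of $\alpha_t$ in this phase is $O(f_\perp(x_0)^{1/2})$, which is at most $|\alpha_0|/2$ for small $c_0$. Since $f_\perp$ decays geometrically and $|\alpha_t|\ge|\alpha_0|/2$, the phase ends.

*SCD stays in $V_K$.* For $x_t\in V_K$, (8) gives $\|\nabla f(x_t)\|_2=O(\mu)|\alpha_t|$, so $\alpha_{t+1}=(1+O(\mu))\alpha_t$. By (9), for small $\mu$,

$$f_\perp(x_{t+1})\le(1-\tfrac a2)K\mu^2\alpha_t^2\le K\mu^2\alpha_{t+1}^2.$$

Finitely many steps do not affect the rate, so we may assume that all iterates lie in $V_K$.

*The $1$-norm on $V_K$.* For every $x$, (8) and the Cauchy-Schwarz inequality give

$$\|x\|_1\le|\alpha|\,\|v\|_1+\sqrt{2nf_\perp/\gamma}\le\sqrt{\|v\|_1^2/\mu+n/\gamma}\,\sqrt{2f(x)}.$$

Together with the test vector $v$, this shows

$$\mu_1=(1+O(\mu))\,\mu/\|v\|_1^2. \tag{16}$$

On $V_K$ we have $\|x-\alpha v\|_2=O(\mu)|\alpha|$ and $2f(x)=(1+O(\mu))\mu\alpha^2$. Hence

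$$2f(x)=(1+O(\mu))\,\mu_1\|x\|_1^2\qquad\text{for }x\in V_K. \tag{17}$$

*The rate.* Put $y_t:=\|\nabla f(x_t)\|_\infty/\|x_t\|_1=O(\mu)$ and $G_T:=\log(f(x_0)/f(x_T))$. By (1) and (17),

$$G_T\ge(1-O(\mu))\,\frac{2\omega\theta}{\mu_1}\sum_{t<T}y_t^2.$$

By (17) and $\|x_{t+1}\|_1\ge(1-\omega y_t)\|x_t\|_1$,

$$G_T\le(1+O(\mu))\,2\omega\sum_{t<T}y_t+O(\mu).$$

The Cauchy-Schwarz inequality combines these into

$$G_T\le(1+O(\mu))\sqrt{2\omega\mu_1TG_T/\theta}+O(\mu).$$

Since $G_T\to\infty$, we obtain $\limsup_TG_T/T\le(1+O(\mu))2\omega\mu_1/\theta$.

*Sharpness.* Take a limit matrix of dimension $n$ from Theorem 2.4, and append an identity block of dimension $(\lambda_0-1)n$. The result is again a limit matrix. Extend the starting point by zeros. It lies in some $V_K$ with $K$ independent of $\mu$, so for small $\mu$ it satisfies the hypothesis of the theorem.

The run of SCD is unchanged. By Lemma 2.2, $r_{\rm UCD}=(1+O(\mu))2\omega\mu/(\lambda_0n)$, and by (16), $\lambda=(1+O(\mu))\lambda_0$. By Theorem 2.4(a), the ratio of the rates is arbitrarily close to $\lambda_0s^2/\theta$. As $s$ ranges over the rationals in $(\theta,1]$, these numbers are dense in $[\theta\lambda_0,\lambda_0/\theta]$. ∎
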